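# Group-First Sampling for Matching Histograms with Many Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a table that defines $K$ candidate histograms over $n$ groups, an analyst wants the $k$ closest to a target in $\ell_1$ distance, up to an error $\varepsilon$. The FastMatch system answers such queries by sampling through an index on the candidate attribute, and reads on the order of $Kn/\varepsilon^2$ tuples in the worst case. It also stores an index on the grouping attribute, through which it never samples. We show that this second index removes the dependence on $n$ from the search. For equally frequent candidates, our algorithm GroupSim identifies the matches with failure probability $\delta$ from

$$O\big(K\varepsilon^{-2}\log(K/\delta)\,\log(1/\varepsilon)\,\log\log(1/\varepsilon)\big)$$

tuples. For $K\ge1/\varepsilon$ and large $n$, this is optimal up to a constant factor among all adaptive algorithms that use both indexes. For arbitrary frequencies we determine the optimal cost up to logarithmic factors. Finally, one precomputed sample, of size independent of $n$, serves predicates and targets that are chosen later.

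## 1 Introduction

Analysts often look for the subpopulations of a dataset that are distributed like a given target. Macke, Zhang, Huang and Parameswaran [1] formalized this task as top-$k$ histogram matching, and solved it with a sampling algorithm, HistSim, inside the FastMatch system. HistSim compares a candidate with the target by learning the candidate's histogram. Near the top-$k$ boundary this takes about $n/\varepsilon^2$ tuples per candidate.

*Example: Retail Data Exploration.* Dana has a table with one tuple per item sold. She asks which stores have a product mix closest to a planned assortment. Each store is a candidate and each product is a group. She will inspect only five stores, but HistSim may learn the sales of every product in every store before it can name them.

**The Unused Index.** FastMatch indexes every attribute, so it could also fetch random sales of a given product. It never does so. The motivation for using the store index is clear, since it directs samples to the candidates still in doubt. We ask: *which index should a matching query sample from, and how many tuples does the best plan read?*

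**Key Research Challenges.** Sampling by group raises three difficulties.

*1. Crowded Groups.* A group may be filled with tuples of irrelevant candidates, which makes it expensive to learn about the relevant ones.

*2. Rare Candidates.* A rare candidate seldom appears in any group, so the two indexes must be combined.

*3. Adaptivity.* An algorithm can return to the groups that look informative. A lower bound must account for every such policy.

**Our Contributions.** We address these as follows.

*1. A Search Independent of the Number of Groups.* GroupSim draws groups from the target and shares each group's tuples among all candidates (Theorem 1). For equally frequent candidates, finding and displaying the matches costs $\tilde O((K+kn)/\varepsilon^2)$ tuples, where $\tilde O$ hides logarithmic factors. Without the second index, every algorithm needs $\Omega(Kn/(\varepsilon^2\log^2 n))$ tuples (Theorem 2).

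*2. The Best Plan for Given Selectivities.* Frequent candidates should be handled through the group index and rare ones through the candidate index. We show that a single cutoff between the two is optimal up to logarithms, for every vector of selectivities (Theorem 2).

*3. The Exact Cost for Equal Selectivities.* All three logarithms in the abstract are necessary (Theorem 3). GroupSim fixes its group reads in advance, so adaptivity gains only a constant factor here. In contrast, adaptivity removes the $\log K$ in best-arm identification [14] and the $\log\log(1/\varepsilon)$ in estimating a single quantity of this kind [7].

*4. Precomputation.* A single stored sample supports arbitrary, overlapping predicates and arbitrary targets (Theorem 4).

**Related Work.** With samples from each candidate alone, the best known distance estimators save only a factor $\log n$ over learning the histogram [2, 3]. Our estimator for one candidate uses known multilevel methods [5, 6, 7]. Section 6 says which ingredients are borrowed.

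**Outline.** Section 2 states the problem and Section 3 presents GroupSim. Sections 4 and 5 prove the lower bounds. Appendix A treats precomputed samples.

## 2 Problem Formulation

### 2.1 Tables and Indexes

Each tuple has a candidate attribute $Z$ with $K\ge 2$ values and a grouping attribute $X$ with $n$ values.

| Symbol | Description |
|---|---|
| $w_i$ | Selectivity of candidate $i$: the fraction of tuples with $Z=i$ |
| $u_x$ | Fraction of tuples with $X=x$ |
| $p_i,\ q$ | Normalized histogram of candidate $i$, and the known normalized target |
| $\tau_i$ | The distance $\lVert p_i-q\rVert_1$ |
| $\Lambda,\ g(\varepsilon)$ | $\ln(K/\delta)$, and $\ln(1/\varepsilon)\ln\ln(1/\varepsilon)$ |

**Definition 1 (Reads).** The index on $Z$ supplies the numbers $w_i$ and allows *candidate reads*, which return a uniform tuple with a chosen value of $Z$. The index on $X$ supplies the numbers $u_x$ and allows *group reads*, which return a uniform tuple with a chosen value of $X$. Reads are independent, with replacement, and reveal attribute values only.

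The *cost* of an algorithm is its worst-case number of reads. It has no other access to the table. In particular, it has no joint index on $(Z,X)$ and does not scan the indexes to intersect them.

### 2.2 Guarantees and Problem Statement

As in [1], candidates with selectivity below a threshold $\sigma$ may be ignored. Since the $w_i$ are known, we discard these and assume that every $w_i\ge\sigma$. We take $\varepsilon\le1/16$ and $\delta\le1/4$. The two guarantees are those of [1].

**Guarantee 1 (Separation).** If $j$ is output and $i$ is not, then $\tau_j-\tau_i<\varepsilon$.

**Guarantee 2 (Reconstruction).** Each output candidate $j$ comes with a histogram at $\ell_1$ distance less than $\varepsilon$ from $p_j$.

**Problem 1.** Output $k$ candidates satisfying both guarantees with probability at least $1-\delta$, at the least cost.

The cost of Separation will be governed by

$$H=\min_{0<\omega\le\infty}\Big(\frac1\omega+n\cdot\#\{i:w_i<\omega\}\Big).$$

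Taking $\omega=\sigma$ or $\omega=\infty$ gives $H\le\min(1/\sigma,Kn)$. At most $1/\omega$ candidates have $w_i\ge\omega$, so $H\ge K$. For equal selectivities, $H=K$.

## 3 The GroupSim Algorithm

### 3.1 Algorithm Outline

For nonnegative vectors $p,q$, define the *deficit* $G(p,q)=\sum_x(q_x-p(x))_+$. Then

$$\tau_i=2G(p_i,q)=2\,\mathbb E_{x\sim q}\big(1-p_i(x)/q_x\big)_+ .$$

It therefore suffices to examine a few groups drawn from $q$, as in [4]. The effort needed in group $x$ is proportional to $u_x/q_x$. This ratio can be huge, but its mean under $q$ is at most 1, which resolves the problem of crowded groups.

We examine many groups coarsely and a few finely. Set

$$L=\lceil\log_2(256/\varepsilon^2)\rceil,\quad h=16\ln(L+1),\quad t_\ell=h2^\ell,\quad \gamma_\ell=2^{-\ell/2},\quad m_\ell=400\cdot2^{L-\ell},$$

and let $f_\ell(y)=y\,\mathbf 1\{y>\gamma_\ell\}$.

**Definition 2 (Probe).** For $1\le\ell\le L$, a *level-$\ell$ probe of rate $\rho$* is a pair $N',N''$ of independent $\mathrm{Poi}(t_{\ell-1}\rho)$ variables. With $W'=1-N'/t_{\ell-1}$ and $W''=1-N''/t_{\ell-1}$, its *score* is

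$$D_\ell=f_\ell\Big(\frac{W'+W''}2\Big)-\frac{f_{\ell-1}(W')+f_{\ell-1}(W'')}2 .$$

**Algorithm 1: GroupSim**

- **Stage 1 [Choose the Cutoff].** Find $\omega$ attaining $H$. Call $i$ *frequent* if $w_i\ge\omega$, and *rare* otherwise.
- **Stage 2 [Identify Top-$k$].** For each rare $i$, make $\lceil8(n\ln2+\ln(3K/\delta))/\varepsilon^2\rceil$ candidate reads, and let $\hat\tau_i$ be the distance from their histogram to $q$. If there are frequent candidates, run $\lceil8\ln(3K/\delta)\rceil$ independent copies of the following round.
  1. For each level $\ell=1,\dots,L$, draw $\mathrm{Poi}(m_\ell)$ groups independently from $q$.
  2. For each drawn group $x$, make two batches of $\mathrm{Poi}(t_{\ell-1}u_x/(\omega q_x))$ group reads.
  3. For each frequent $i$, keep each tuple with $Z=i$ with probability $\omega/w_i$. Score the two resulting counts as a level-$\ell$ probe.
  4. Let $\hat G_i=\sum_\ell m_\ell^{-1}\cdot(\text{sum of the level-}\ell\text{ scores of }i)$.

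  The batch sizes are drawn before any read. If their total exceeds eight times its expectation, skip the round and set all $\hat G_i=0$. For frequent $i$, let $\hat\tau_i$ be twice the median of $\hat G_i$ over the rounds. Select the $k$ candidates with smallest $\hat\tau_i$.
- **Stage 3 [Reconstruct Top-$k$].** Estimate each selected histogram from $\lceil2(n\ln2+\ln(3k/\delta))/\varepsilon^2\rceil$ fresh candidate reads.

### 3.2 Estimating the Deficit of One Group

A score vanishes when its three arguments all lie above their thresholds, or all lie below. So only a few levels contribute much variance.

**Lemma 1 (Scores).** For every rate $\rho\ge0$,

$$\Big|\sum_{\ell=1}^L\mathbb ED_\ell-(1-\rho)_+\Big|\le\frac\varepsilon8\qquad\text{and}\qquad\sum_{\ell=1}^L2^\ell\,\mathbb ED_\ell^2\le200 .$$

*Proof.* Put $\theta=1-\rho$, $W_\ell=1-\mathrm{Poi}(t_\ell\rho)/t_\ell$ and $\xi_\ell=W_\ell-\theta$. Then $(W'+W'')/2$ is distributed as $W_\ell$. Since $f_\ell$ is nonnegative and nondecreasing, its moments at any $\theta<0$ are at most those at $\theta=0$.

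For $\theta\in[0,1]$ we have $\mathbb E\xi_\ell^2\le1/t_\ell$ and $\mathbb E\xi_\ell^4\le4/t_\ell^2$. Since $t_\ell\gamma_\ell^2=h$, the Poisson tail bounds give probability at most $e^{-h/8}$ to each of the events $\{\xi_\ell>\gamma_\ell/2\}$ and $\{\xi_\ell\le-\gamma_\ell\}$. By Cauchy–Schwarz, either event $E$ satisfies

$$\mathbb E[\xi_\ell^2\mathbf 1_E]\le\frac{2e^{-h/16}}{t_\ell}=\frac2{t_\ell(L+1)}.\tag{1}$$

*Bias.* As $f_0(W_0)=0$, the sum telescopes to $\mathbb Ef_L(W_L)$. We have $|f_L(y)-y_+|\le\gamma_L$ for all $y$, and $\mathbb E|\xi_L|\le\gamma_L$ for $\theta\ge0$. So the bias is at most $2\gamma_L\le\varepsilon/8$ for $\theta\ge 0$. The case $\theta<0$ follows by monotonicity.

*Second moments.* We have

$$\mathbb ED_\ell^2\le2\,\mathbb Ef_\ell(W_\ell)^2+2\,\mathbb Ef_{\ell-1}(W_{\ell-1})^2.\tag{2}$$

Linear functions cancel in the score, so (2) also holds with each $f_j$ replaced by $\bar f_j(y)=y-f_j(y)$. There are three kinds of levels.

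- Suppose $\theta\le\gamma_\ell/2$, where we may assume $\theta\ge0$. For $j\in\{\ell-1,\ell\}$, the event $W_j>\gamma_j$ forces $\xi_j>\gamma_j/2$ and $W_j\le2\xi_j$. Then (1) and (2) give $\mathbb ED_\ell^2\le48/(t_\ell(L+1))$.
- Suppose $\theta\ge2\gamma_{\ell-1}$. The event $W_j\le\gamma_j$ forces $\xi_j\le-\gamma_j$ and $|W_j|\le|\xi_j|$. The same bound follows using $\bar f$.
- Otherwise $\gamma_\ell/2<\theta<2\sqrt2\gamma_\ell$, which holds for at most five levels. Here (2) gives $\mathbb ED_\ell^2\le4\theta^2+6/t_\ell\le38\cdot2^{-\ell}$.

The weighted total is at most $48/h+190\le200$. ∎

### 3.3 From Groups to Distances

**Lemma 2 (One Round).** Let $p,q$ be nonnegative vectors with $\sum_xq_x\le1$. Independently for each $\ell$ and each $x$ with $q_x>0$, take $\mathrm{Poi}(m_\ell q_x)$ independent level-$\ell$ probes of rate $p(x)/q_x$. Form $\hat G$ as in step 4. Then $|\hat G-G(p,q)|<\varepsilon/4$ with probability at least $7/8$.

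*Proof.* By Lemma 1, $\mathbb E\hat G$ is within $\varepsilon/8$ of $G(p,q)$. The variance formula for Poisson sums gives

$$\operatorname{Var}\hat G=\sum_xq_x\sum_\ell\frac{\mathbb E D_\ell^2}{m_\ell}\le\frac{200}{400\cdot2^L}\le\frac{\varepsilon^2}{512},$$

where $D_\ell$ has rate $p(x)/q_x$. Chebyshev's inequality finishes the proof. ∎

### 3.4 Overall Proof of Correctness

**Theorem 1.** GroupSim solves Problem 1. Stage 2, which secures Separation, costs

$$O\big(H\,\Lambda\,g(\varepsilon)/\varepsilon^2\big)\ \le\ O\big(\Lambda\,g(\varepsilon)/(\sigma\varepsilon^2)\big).$$

Stage 3 costs $O(k(n+\Lambda)/\varepsilon^2)$.

*Proof.* A read of group $x$ returns candidate $i$ with probability $w_ip_i(x)/u_x$. Each count in step 3 is therefore Poisson with mean

$$\frac{t_{\ell-1}u_x}{\omega q_x}\cdot\frac{w_ip_i(x)}{u_x}\cdot\frac\omega{w_i}=t_{\ell-1}\frac{p_i(x)}{q_x}.$$

(If $u_x=0$, both the count and $p_i(x)$ are zero.) So the same reads supply the probes of Lemma 2 for every frequent candidate. The expected number of reads in a round is

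$$\sum_{\ell=1}^L\sum_{x:q_x>0}m_\ell q_x\frac{t_\ell u_x}{\omega q_x}\le\frac{400\cdot2^LhL}{\omega}=O\Big(\frac{g(\varepsilon)}{\omega\varepsilon^2}\Big).$$

A round is skipped with probability at most $1/8$, so it is accurate for $i$ with probability at least $3/4$. By Hoeffding's inequality for the median, $|\hat\tau_i-\tau_i|<\varepsilon/2$ except with probability $\delta/(3K)$.

The empirical histogram of $N$ samples has $\ell_1$ error at least $y$ with probability at most $2^ne^{-Ny^2/2}$ [1, Theorem 1]. This gives the same guarantee for each rare candidate. It also shows that Stage 3 fails with probability at most $\delta/3$.

When all distance errors are below $\varepsilon/2$, Separation holds. Each rare candidate costs $O(n\Lambda/\varepsilon^2)$, and adding the cost of the rounds gives the stated bound. ∎

## 4 Optimality of the Cutoff

We now show that no way of interleaving the indexes does much better than a cutoff. In both lower bounds, the target is uniform, $n=2m$ is even, and the groups are labelled $(x,b)$ with $x\in[m]$ and $b=\pm1$. A *coin of bias $\theta$* yields independent signs with mean $\theta$.

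**Theorem 2.** There are constants $C,c>0$ with the following property. Suppose $\min(K,n)\ge C\log^3(Kn)$ and $\varepsilon\le1/(C\log n)$. Fix any positive rational selectivities summing to 1. Every algorithm that achieves Separation for $k=1$ and $\delta=1/10$ on all tables with these selectivities has cost at least

- (a) $cH/(\varepsilon^2\log^2n)$ if it uses both indexes;
- (b) $cKn/(\varepsilon^2\log^2n)$ if it uses only the index on $Z$.

We use a standard fact [8, 9]. There is $c_0>0$ such that, for every even $d\ge2$, two distributions on $[-1,1]$ share their first $d$ moments while their means of $|\theta|$ differ by at least $c_0/d$.

*Proof.* Take $d=4\lceil\log_2n\rceil$ and scale these distributions by $a=8\varepsilon d/c_0\le1/8$. We obtain $\nu_0,\nu_1$ on $[-a,a]$ and a number $\tau^*\in[4\varepsilon,a]$ with

$$\mathbb E_{\nu_0}|\theta|\ge\tau^*+4\varepsilon,\qquad\mathbb E_{\nu_1}|\theta|\le\tau^*-4\varepsilon .$$

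For (a), suppose an algorithm has cost $T\le c'H/a^2$, where $c'$ is a small constant.

*Step 1: The tables.* Taking $\omega=2/H$ in the definition of $H$ shows that at least $H/(2n)$ candidates have $w_i<2/H$. Let $I$ consist of $\lceil H/(2n)\rceil$ of them. Their total selectivity is at most $1/n+2/H\le3/\min(K,n)$. Call the other candidates *fillers*, and let $F\ge1/2$ be their total selectivity. Set

$$p_i(x,b)=\frac{1+b\theta_{i,x}}n\ \ (i\in I),\qquad p_{\rm filler}(x,b)=\frac{1+b\phi_x}n,\qquad\phi_x=\tau^*-\frac1F\sum_{i\in I}w_i\theta_{i,x}.$$

Then $u_{(x,b)}=(1+bF\tau^*)/n$, so the group counts reveal nothing. Also $|\phi_x-\tau^*|\le6a/\min(K,n)\le\varepsilon$, so every filler's distance is within $\varepsilon$ of $\tau^*$. Rounding $\tau^*$ and the biases to nearby rationals gives actual tables, and changes the quantities below arbitrarily little.

Under $P_0$, all $\theta_{i,x}$ are drawn independently from $\nu_0$. Under $P_i$, those of candidate $i$ are drawn from $\nu_1$ instead. For $j\in I$ we have $\tau_j=m^{-1}\sum_x|\theta_{j,x}|$. By Hoeffding's inequality, all these distances are within $\varepsilon$ of their means except with probability $2Ke^{-2m\varepsilon^2/a^2}\le1/20$. In that case Separation forces a filler as output under $P_0$, and forces $i$ under $P_i$.

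Choose $i\in I$ that receives at most $T/|I|$ candidate reads in expectation under $P_0$. Put $N_0=\lfloor20T/|I|\rfloor$, so that $N_0\le m/a^2$. Let $E$ be the event that $i$ receives at most $N_0$ candidate reads and is not output. By Markov's inequality and the above,

$$P_0(E)\ge0.8,\qquad P_i(E)\le0.15.\tag{3}$$

*Step 2: Other reads say little about $i$.* Consider a *muted* experiment. Candidate reads of $i$ are answered as before. All other reads are answered from the table in which every $\theta_{i,x}$ is replaced by 0 and $\phi$ is recomputed.

Muting changes $p_i$ by a relative amount $O(a)$ and each filler by a relative amount $O(w_ia)$. A group read returns $i$ with probability $O(w_i)$. So the two laws of any one answer have $\chi^2$ divergence $O(w_ia^2)=O(a^2/H)$. By the chain rule and Pinsker's inequality, muting changes each probability in (3) by $O(\sqrt{Ta^2/H})\le1/20$.

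*Step 3: Candidate reads say little about $i$.* In the muted experiment, $E$ depends on the biases of $i$ only through the first $N_0$ candidate reads of $i$. Each such read picks a uniform $x$ and flips the coin $\theta_{i,x}$.

Relative to fair signs, $t$ flips $y_1,\dots,y_t$ have density $\sum_{U\subseteq[t]}\mathbb E[\theta^{|U|}]\prod_{r\in U}y_r$. By Parseval's identity and Cauchy–Schwarz, their laws under $\nu_0$ and $\nu_1$ have total variation distance at most $(\sum_{r>d}\binom tra^{2r})^{1/2}$.

The number $t$ of flips of a given coin is $\mathrm{Bin}(N_0,1/m)$, so $\mathbb E\binom tr\le(N_0/m)^r/r!\le a^{-2r}/r!$. Summing over the coins and using Jensen's inequality, the $N_0$ reads have total variation distance at most $m(\sum_{r>d}1/r!)^{1/2}\le1/20$.

Steps 2 and 3 give $P_0(E)-P_i(E)\le3/20$, contradicting (3). This proves (a).

For (b), the group counts need not be hidden. Let $I$ contain all candidates but one, and give the remaining one $\phi_x=\tau^*$. Muting then changes nothing, and $N_0\le m/a^2$ holds whenever $T\le c'Kn/a^2$. The rest of the proof is the same. ∎

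## 5 Optimality of the Logarithms

**Theorem 3.** There are constants $\varepsilon_0,c>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\delta\le1/4$, and let $K\ge1/\varepsilon$ and $n\ge(K/(\varepsilon\delta))^5$ be even. Every algorithm that uses both indexes and achieves Separation for $k=1$, on all tables with $w_i=1/K$, has cost at least $cK\Lambda\,g(\varepsilon)/\varepsilon^2$.

This matches Theorem 1. The idea is that an algorithm can choose the groups that are informative about a few candidates, but no choice suits many candidates at once. The proof is divided as follows.

- Section 5.1 reduces the problem to a game with coins.
- Section 5.2 bounds the information in one coin.
- Section 5.3 shows that only a few candidates gain much information.
- Section 5.4 concludes by a change of measure.

Throughout, $\varepsilon$ is sufficiently small. We set

$$J=K/2,\qquad R=\big\lfloor\tfrac1{30}\log_2(1/\varepsilon)\big\rfloor,\qquad\kappa=\frac{C_0\varepsilon^2}{R\ln R},\qquad B=\Big\lfloor\frac{\ln(J/\delta)}{100\kappa}\Big\rfloor,\qquad A=\kappa B,$$

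where $C_0\ge1$ is the absolute constant of Lemma 4. We show that cost $T=JB$ is not enough.

### 5.1 Reduction to a Coin Game

Label the candidates $(j,e)$ with $j\in[J]$ and $e=\pm1$, and put

$$p_{(j,e)}(x,b)=(1+eb\,\theta_{j,x})/n .$$

Every group has mass $1/n$, and both candidates of pair $j$ have distance $m^{-1}\sum_x|\theta_{j,x}|$. A group read flips $\theta_{j,x}$ for a chosen $x$ and a uniform $j$. A candidate read flips $\theta_{j,x}$ for a chosen $j$ and a uniform $x$.

Let $\eta_r=8\varepsilon2^r$ for $1\le r\le R$, and let $\eta=\eta_R\le1/10$. The prior $\pi_0$ puts mass $1/(4R)$ on each of $\pm2^{-r}$, and mass $1/2$ on 0. The prior $\pi_1$ puts mass $(1-\eta_r)/(4R)$ on each of $\pm2^{-r}$, and the rest on 0. Then

$$\mathbb E_{\pi_0}|\theta|-\mathbb E_{\pi_1}|\theta|=4\varepsilon,\qquad 1-\eta\le d\pi_1/d\pi_0\le1+\eta .$$

Let $\tilde\pi_0$ and $\tilde\pi_1$ be the tilted priors $(1+\theta)\pi_0$ and $(1+\theta)\pi_1$. These are the laws of a bias multiplied by its coin's first flip.

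In each of the $T$ steps of the *coin game*, a player names a column $x$. A uniform row $j$ is drawn, and the player sees $j$ and a flip of coin $(j,x)$. At the end the player outputs a row. Under $P_0$, all biases are drawn independently from $\tilde\pi_0$. Under $P_j$, row $j$ uses $\tilde\pi_1$ instead.

**Lemma 3 (Reduction).** An algorithm of cost $T$ as in Theorem 3 yields a player who, for every $j$, outputs $j$ with probability at least $1-2\delta$ under $P_j$.

*Proof.* The player draws independent fair signs $\zeta_{j,x}$ and multiplies each bias, and each flip of it, by its sign. The new biases $\theta$ have laws $\pi_0$ or $\pi_1$. Given $\theta$, each $\zeta_{j,x}$ is distributed as a flip of $\theta_{j,x}$.

The player answers a group read with a step of the game. It answers a candidate read by choosing a uniform $x$ and using $\zeta_{j,x}$. This simulation is exact unless two candidate reads land on the same coin, which has probability at most $T^2/(2m)\le\delta/2$.

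By Hoeffding's inequality, all distances are within $\varepsilon$ of their means except with probability $2Je^{-8m\varepsilon^2}\le\delta/2$. Separation then forces the output to lie in pair $j$. ∎

### 5.2 The Information in One Coin

Let $\psi_t$ be the likelihood ratio of the first $t$ flips of a coin under $\tilde\pi_1$ versus $\tilde\pi_0$. Under $\tilde\pi_0$ it is a martingale with values in $[1-\eta,1+\eta]$. All expectations in this subsection are under $\tilde\pi_0$.

**Lemma 4 (Fixed Number of Flips).** For a suitable absolute constant $C_0$, we have $\mathbb E(\psi_t-1)^2\le\kappa t/2$ for all $t\ge1$.

*Proof.* Observing $t$ flips under the tilted priors is equivalent to observing $t+1$ flips under the symmetric priors $\pi_0,\pi_1$. So it suffices to bound the $\chi^2$ divergence of $t$ flips under the latter by $O(\varepsilon^2t/(R\ln R))$.

Let $Q_0$ be the law of $t$ fair flips. Let $Q_r$ be the law of $t$ flips when the bias is $\pm2^{-r}$ with a random sign, and let $Q$ be their law under $\pi_0$. Write $\|f\|^2=\sum f^2/Q$. The square root of the divergence is

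$$\Big\|\sum_r\frac{\eta_r}{2R}(Q_0-Q_r)\Big\|.$$

Put $y_r=t4^{-r}$, so that $\eta_r=8\varepsilon\sqrt{t/y_r}$. We have $\chi^2(Q_r\|Q_0)=\frac12[(1+4^{-r})^t+(1-4^{-r})^t]-1\le\cosh y_r-1$. Since $Q\ge Q_0/2+Q_r/(2R)$, it follows that

$$\|Q_0-Q_r\|^2\le\min\{2(\cosh y_r-1),\,2R+2\}\le\min\{y_r^2e^{y_r},\,4R\}.$$

Use the first bound when $y_r\le y^*=\frac12\ln R$, and the second otherwise. The triangle inequality and two geometric sums bound the norm by

$$\frac{4\varepsilon\sqrt t}R\Big(2\sqrt{y^*}\,R^{1/4}+4\sqrt{R/y^*}\Big)=O\Big(\varepsilon\sqrt{\frac t{R\ln R}}\Big).\qquad∎$$

We measure the information in the first $t$ flips by

$$v(t)=\sum_{r\le t}d_r,\qquad d_r=\mathbb E\big[(\psi_r/\psi_{r-1}-1)^2\mid\mathcal F_{r-1}\big],$$

where $\mathcal F_r$ records the first $r$ flips. Set $\lambda=1/(4\eta^2)$ and $\mu=\lambda\kappa=C_0/(256\cdot4^RR\ln R)$. For small $\varepsilon$ we have $\mu\ge5^{-R}$.

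**Lemma 5 (Exponential Moment).** The value $v(1)$ is a constant that is at most $\kappa$. For every $t$, $\mathbb Ee^{\lambda v(t)}\le e^{2\mu t}$.

*Proof.* We have $d_r\le2\,\mathbb E[(\psi_r-\psi_{r-1})^2\mid\mathcal F_{r-1}]$. Martingale increments are orthogonal, so $\mathbb Ev(t)\le\kappa t$ by Lemma 4. Likewise $\mathbb E[v(t)-v(u)\mid\mathcal F_u]\le2\eta^2$, because $\psi_t$ lies in an interval of length $2\eta$. The claim about $v(1)=d_1$ follows.

For the second claim we use Khas'minskii's argument. Fix $t$, and let $\Phi<\infty$ be the maximum of $\mathbb E[e^{\lambda(v(t)-v(u))}\mid\mathcal F_u]$ over all $u\le t$ and all histories. Telescoping gives

$$e^{\lambda(v(t)-v(u))}\le1+\sum_{r=u+1}^t\lambda d_r\,e^{\lambda(v(t)-v(r-1))}.$$

Since $d_r$ is $\mathcal F_{r-1}$-measurable, we get $\Phi\le1+2\lambda\eta^2\Phi$, and hence $\Phi\le2$. Taking $u=0$ then gives $\mathbb Ee^{\lambda v(t)}\le1+2\lambda\kappa t$. ∎

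### 5.3 Few Candidates Gain Much Information

Let $V_j$ be the sum, over the coins in row $j$, of $v$ evaluated at the number of times the coin was flipped. Let $s=2^{12R}$, so that $s\le\sqrt J$.

**Lemma 6 (Few Informative Rows).** For every player, with probability at least $1-1/J$ under $P_0$, fewer than $s$ rows have $V_j>12A$.

*Proof.* Fix a set $S$ of $s$ rows, and call a step a *hit* if its row lies in $S$. The number of hits is $\mathrm{Bin}(JB,s/J)$ whatever the player does. It exceeds $U=2sB$ with probability at most $e^{-sB/3}$.

*Step 1: One column.* Draw in advance, for each column, an infinite tape listing the rows and flips of its successive hits. The rows on a tape are independent and uniform in $S$. Let $Y(t)$ be the total information in the first $t$ entries, and let

$$M=\sup_t\,(Y(t)-4\kappa t)_+ .$$

Given the rows on the tape, different coins are independent. So Lemma 5 gives

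$$\mathbb E\big[e^{\lambda(Y(t)-4\kappa t)}\mid\text{rows}\big]\le e^{-2\mu t}.$$

Let $t_0=8^R$. The first $t_0$ rows are distinct except with probability $t_0^2/s$. When they are distinct, $Y(t)\le\kappa t$ for all $t\le t_0$. Therefore

$$\mathbb Ee^{\lambda M}\le1+\sum_{t\ge1}\mathbb E\big[e^{\lambda(Y(t)-4\kappa t)}\mathbf 1\{Y(t)>4\kappa t\}\big]\le1+\frac{t_0^3}s+\frac{e^{-2\mu t_0}}{2\mu}\le1+2\cdot8^{-R}\le e^\mu .$$

*Step 2: All columns.* When a column is first hit, its tape is independent of everything seen so far. So the values $M_1,M_2,\dots$, listed in order of first hit and padded with fresh copies, are independent copies of $M$. If there are at most $U$ hits, then

$$\sum_{j\in S}V_j\le4\kappa U+M_1+\dots+M_U .$$

By Step 1 and Markov's inequality, $M_1+\dots+M_U\le2\kappa U$ except with probability $e^{-\mu U}$. Hence $\sum_{j\in S}V_j\le6\kappa U=12sA$, except with probability $e^{-sB/3}+e^{-2\lambda sA}$.

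*Step 3: All sets.* We have $A\ge(\ln J)/200$, and for small $\varepsilon$ also $\lambda\ge300$ and $\kappa\le1/1800$. So the failure probability is at most $2J^{-3s}$. A union bound over the at most $J^s$ sets $S$ completes the proof. ∎

### 5.4 Overall Proof of Theorem 3

Suppose an algorithm has cost at most $T$, and take the player from Lemma 3. Let $E_j$ be the event that $V_j>12A$ or the output is $j$. By Lemma 6, $\sum_jP_0(E_j)\le s+2$. Fix $j$ with

$$P_0(E_j)\le2/\sqrt J\le1/2 .$$

By Lemma 3, $P_j(E_j^c)\le2\delta$.

Stop the game just before a flip that would take $V_j$ above $12A$, or at the end if there is no such flip. This is a stopping time, because each increment of $V_j$ is known once the coin is selected. The event $E_j$ is determined by the stopped game.

Let $\Psi$ be the running likelihood ratio of $P_j$ to $P_0$, which is the product of the ratios $\psi$ over row $j$. Under $P_0$, a flip in row $j$ multiplies $\Psi$ by $1+z$, where $|z|\le1/2$. The conditional mean of $z$ is zero, and its conditional variance is the increment of $V_j$.

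Since $(1+z)^{-1}\le1-z+2z^2$, both $\Psi^2e^{-V_j}$ and $\Psi^{-1}e^{-2V_j}$ are supermartingales. At the stopping time, therefore, $\mathbb E_0\Psi^2\le e^{12A}$ and $\mathbb E_0\Psi^{-1}\le e^{24A}$. Cauchy–Schwarz gives

$$\tfrac14\le P_j(E_j)^2\le e^{12A}\cdot\frac2{\sqrt J},\qquad\tfrac14\le P_0(E_j^c)^2\le e^{24A}\cdot2\delta .$$

Together these imply $e^{48A}\ge J/(512\delta)$. But $e^{48A}\le(J/\delta)^{0.48}$, a contradiction for large $J$. Since $JB=\Theta(K\Lambda g(\varepsilon)/\varepsilon^2)$, the theorem follows. ∎

## 6 Related Work

**Distance Estimation from Samples.** Valiant and Valiant [2] and Jiao, Han and Weissman [3] give the optimal rates for one distribution. Theorem 2 uses the moment-matching method behind their lower bounds [8, 9], and extends it to many candidates and two indexes. Levi, Ron and Rubinfeld [10] test collections of distributions using uniform tuples or candidate reads.

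**Stronger Access Models.** Costs independent of the domain size are known when probabilities can be evaluated [4], or when a distribution can be conditioned on arbitrary subsets [11, 12]. Coordinate sampling for nearest neighbors [15] also evaluates entries exactly. In a table, these operations need a joint index. Our model is subcube conditioning [13] in two dimensions, with known marginals.

**Nested Expectations.** Our score is an antithetic multilevel difference [5]. Price, Tian, Xun and Zhu [6] apply multilevel Monte Carlo to total variation distance with noisy probabilities, at a factor $\log^2(1/\varepsilon)$.

The closest technical work is Nguyen's [7], which builds on Lee and Valiant [16] and on two preprints of Dewasurendra that it credits with the case of a kink such as $y_+$. For a single population of coins, this work already has multilevel estimators localized by distance to the kink, and multiscale priors like ours. It also has the $\log\log$ gap between preassigned and adaptive sampling [7, Lemmas 2 and 3].

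Our Lemmas 1 and 4 are versions of those results, proved here in the form we need, and we do not claim them as new. To our knowledge, the use of the grouping index and Theorems 1–4 are new. The main new step in Theorem 3 is Lemma 6, which forces the preassigned rate on every adaptive algorithm once many candidates share the reads.

**Precomputed Samples.** Drawing attribute values first and tuples second is familiar from join size estimation [17]. Appendix A uses this idea at many depths at once.

## 7 Conclusion and Future Work

An index on the grouping attribute lets a matching query reject candidates without learning their histograms. The search costs $H/\varepsilon^2$ tuples up to logarithms, and for equally frequent candidates we determined the logarithms as well.

Several questions remain. Our lower bounds concern Separation with $k=1$, and Theorem 3 needs many candidates and very many groups. The exact logarithms for general selectivities are open. We have not implemented GroupSim, and we count tuples rather than blocks. Our constants are large, so the analysis does not predict a speedup at the group counts tested in [1].

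## Appendix A Extensions

### A.1 One Sample for Arbitrary Predicates and Targets

Macke et al. avoid precomputed samples because the workload is unpredictable. For Separation, it is enough to know the grouping attribute in advance.

**Theorem 4.** Given $X,K,\sigma,\varepsilon,\delta$, one can draw a sample of

$$O\Big(\frac{\Lambda\,\log(1/(\sigma\varepsilon))\,\log\log(1/\varepsilon)}{\sigma\varepsilon^2}\Big)$$

tuples with the following property. Take any $K$ pairs of a predicate and a target, chosen independently of the sample, where each predicate has selectivity at least $\sigma$. From the sample and the numbers $u_x$, all $K$ distances can be estimated with error below $\varepsilon/2$, with probability at least $1-\delta$. The predicates may overlap, and their selectivities need not be known.

*Proof.* Use the parameters of Section 3.1 for accuracy $\varepsilon/2$. The product $m_\ell t_\ell$ does not depend on $\ell$. Put $\beta=4m_\ell t_\ell/\sigma$.

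*The sample.* A round consists of buckets $j=1,\dots,\lceil\log_2(32t_L/(\sigma\varepsilon))\rceil$. Bucket $j$ holds $\mathrm{Poi}(\beta u_x2^{-j})$ entries for each group $x$. Each entry consists of $\mathrm{Poi}(2^j)$ reads of that group. So each bucket holds $\beta$ tuples in expectation.

Store $O(\Lambda)$ rounds, skipping any that exceeds eight times its expected size. Also store $O(\Lambda/(\sigma\varepsilon^2))$ uniform tuples. The total size is as stated.

*Preparing a query.* Consider a predicate with selectivity $w$ and histogram $p$, and a target $q$. Let $r_x$ be the fraction of group $x$ that satisfies the predicate. By the Chernoff bound, the uniform tuples give an estimate $\hat w$ with $|w/\hat w-1|\le\varepsilon/16$, simultaneously for all $K$ predicates except with probability $\delta/2$. Then $\hat w\ge\sigma/2$. Define

$$p'(x)=\frac{u_xr_x}{\hat w}=\frac w{\hat w}\,p(x),\qquad q'_x=\begin{cases}\min(q_x,\,u_x/\hat w)&\text{if }q_x\ge\varepsilon u_x/16,\\0&\text{otherwise.}\end{cases}$$

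Replacing $p$ by $p'$ changes the deficit by at most $\varepsilon/16$. For groups in the first case, $p'(x)\le u_x/\hat w$ gives

$$(q_x-p'(x))_+=(q_x-q'_x)+(q'_x-p'(x))_+ .$$

The groups in the second case have total $q$-mass at most $\varepsilon/16$. So $G(p,q)$ is within $\varepsilon/8$ of $\|q-q'\|_1+G(p',q')$, whose first term is known.

*Extracting probes.* For $q'_x>0$, let $c_x=\hat wq'_x/u_x$, which lies in $[\sigma\varepsilon/32,1]$. For level $\ell$, use the bucket $j$ with $2^{j-1}<t_\ell/c_x\le2^j$. For a fixed $x$, different levels use different buckets. Moreover,

$$m_\ell q'_x=\frac{m_\ell c_xu_x}{\hat w}\le\beta u_x2^{-j}.$$

So we can thin the entries of $x$ in bucket $j$ down to $\mathrm{Poi}(m_\ell q'_x)$ entries.

Within each remaining entry, keep each tuple with probability $t_\ell/(c_x2^j)$, and split the kept tuples at random into two batches. The numbers satisfying the predicate are independent Poisson variables with mean

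$$t_{\ell-1}r_x/c_x=t_{\ell-1}p'(x)/q'_x .$$

These are the probes required by Lemma 2. Each round therefore estimates $G(p',q')$ with error below $\varepsilon/8$, with probability at least $3/4$. Taking medians makes all $K$ estimates this accurate except with probability $\delta/2$. The total error in each deficit is below $\varepsilon/4$, so the error in each distance is below $\varepsilon/2$. ∎
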